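# A Shot Threshold for the Noise Tolerance of the Train-Validation Split in First-Order MAML with Two-Layer CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning algorithms usually adapt to a task on a few support examples, or shots, and update the prior on held-out examples. Zuo et al. (2023) proved that this split lets first-order MAML (FOMAML) learn a unit-norm shared feature with a two-layer CNN when the noise energy $\rho$ is of order $\log d$ in dimension $d$. We determine how far $\rho$ can be raised in their model, up to polylogarithmic factors. We keep their initialization and polylogarithmic problem sizes, and allow polynomially many outer steps of size at most $1/\rho$. With a constant number of shots, the split fails at a polylogarithmic noise level for every constant-length inner loop with at most polylogarithmic step size. With $\lceil\log_2 m\rceil$ shots, where $m=o(\log d)$ is the width, and $\omega(m)$ tasks, a suitable inner loop attains polynomially small test loss at $\rho=d/\mathrm{polylog}(d)$. This is optimal up to polylogarithmic factors. Without the split, the additional shots do not remove the polylogarithmic barrier. The cause of the jump is that adaptation can switch off all filters of a class on the noise of a held-out example, so that this example cannot be memorized.

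## 1 Introduction

Model-agnostic meta-learning (Finn et al., 2017) trains a prior through two nested loops. The inner loop adapts the prior to a task, and the outer loop updates it using the loss after adaptation. The train-validation method gives the two loops disjoint data, while the train-train method gives them the same data. For linear models, either method can be the better one (Bai et al., 2021; Saunshi et al., 2021).

Zuo et al. (2023) separated the two methods for a neural network. Their inputs have one feature patch and one noise patch. They showed that FOMAML with a Huberized-ReLU CNN learns the shared feature with the split and memorizes noise without it. Their proof treats a constant number of examples per task and noise energy $\rho=\Theta(\log d)$, and gives test loss $O(\exp(-\log^{0.1}d))$. This is far below the noise levels handled in related single-task models (Kou et al., 2023; Chen et al., 2023), which leads us to ask:

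> *How much noise can the train-validation split overcome?*

We answer this question for both Huberized ReLU and ReLU. Throughout, the initialization scale is $d^{-1/2}$, the width $m$ and the number of tasks $K$ are polylogarithmic, and training takes polynomially many steps of size at most $1/\rho$. Condition 4.1 gives the full assumptions, including a mild bound on the inner loop. Our contributions are as follows.

1. **A polylogarithmic barrier.** With a constant number of shots, the split has test loss at least $\log 2-o(1)$ whenever $\mathrm{polylog}(d)\le\rho\le d/\mathrm{polylog}(d)$, for explicit polylogarithms. The same holds for the train-train method with any polylogarithmic number of examples.

2. **Nearly linear noise tolerance from a few more shots.** With $\lceil\log_2m\rceil$ shots, $K/m\to\infty$ and $m=o(\log d)$, the split succeeds at $\rho=d/\mathrm{polylog}(d)$. For $\rho=d^\alpha$ and one inner step of size $1$, sufficiently long training gives test loss $d^{1/2-\alpha+o(1)}$ for Huberized ReLU ($1/2<\alpha<1$) and $d^{-\alpha/2+o(1)}$ for ReLU ($0<\alpha<1$). These exponents are exact, so in these ranges more noise gives a better prior.

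3. **A matching ceiling.** Both methods have test error at least $1/4-o(1)$ once $\rho\ge d\cdot\mathrm{polylog}(d)$.

4. **A sharp threshold.** For the width, task count and inner loop of Zuo et al., with $d^{1/2+c}\le\rho\le d^{1-c}$ and $O(1)$ validation examples per task, failure turns into success at $\log_2(m/(2\log K))$ shots. At most one integer at the transition is undecided.

**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. Limits are taken as $d\to\infty$, and inequalities are asserted for sufficiently large $d$.

## 2 Additional Related Work

**Representation learning in meta-learning.** Collins et al. (2022) and Yüksel et al. (2023) showed that variants of MAML recover shared linear representations. Aliakbarpour et al. (2023) studied how few examples per task suffice statistically. The threshold studied here comes from the training dynamics and depends on the network width.

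**Feature learning and noise memorization.** Cao et al. (2022) introduced the signal-noise decomposition for two-layer CNNs. We use it, together with their inductive way of bounding its coefficients. Kou et al. (2023) showed that gradient descent on $N$ examples with ReLU overfits harmfully once $\rho\gtrsim\sqrt{Nd}$. Our proof of Theorem 4.5 adapts their reflection argument. Gradient regularization (Meng et al., 2023) and label noise (Huang et al., 2025) can also suppress memorization.

The closest mechanism is due to Chen et al. (2023). They showed that sharpness-aware minimization deactivates filters on noise patches and tolerates $\rho$ up to about $d$. That method takes an ascent step on the examples being fitted. Here the deactivation comes from ordinary descent on other, independent examples.

## 3 Problem Setup

We use the model of Zuo et al. (2023).

**Definition 3.1** (Tasks and data). Fix a unit vector $\nu\in\mathbb R^d$ and vectors $z_1,\dots,z_M\perp\nu$, where $M\le d/2$ and $\zeta:=\max_l\|z_l\|=o(1)$. Let $\mathcal V=\{\nu+z_l:l\in[M]\}$. Let $Q$ be the projection onto $\{\nu,z_1,\dots,z_M\}^\perp$, and let $D$ be its rank.

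A task is a random $\mu\in\mathcal V$. An example from this task has a uniform label $y\in\{\pm1\}$ and two patches in random order: $y\mu$ and an independent $\xi\sim\mathcal N(0,\sigma_\xi^2Q)$. The *noise energy* is $\rho=\mathbb E\|\xi\|^2=\sigma_\xi^2D$.

We observe $K$ tasks $\nu_1,\dots,\nu_K$ with $n$ independent examples each. A single index $i$ runs over all examples, and $k(i)$ is the task of example $i$. The network is
$$f(W,x)=\sum_{j=\pm1}j\sum_{r=1}^m\big[\sigma(\langle w_{j,r},x^{(1)}\rangle)+\sigma(\langle w_{j,r},x^{(2)}\rangle)\big].$$
The activation $\sigma$ is either ReLU, with $\sigma'(0)=0$, or Huberized ReLU, which equals $0$ for $z\le0$, $z^2$ on $[0,1/2]$, and $z-1/4$ for $z\ge1/2$. The loss is $\ell(z)=\log(1+e^{-z})$.

Each task has an inner index set $\mathcal I_k^{\rm in}$ and an outer index set $\mathcal I_k^{\rm out}$.

**Train-train:** both sets contain all $n$ examples.

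**Train-validation:** the sets are disjoint, with $n_1\ge1$ support examples and $n_2=n-n_1\ge1$ validation examples, respectively.

Let $\mathcal I^{\rm out}=\bigcup_k\mathcal I_k^{\rm out}$ and $N=|\mathcal I^{\rm out}|$. Let $W_k^{(t,\tau)}$ result from $\tau$ gradient steps of size $\gamma$ on the average loss over $\mathcal I_k^{\rm in}$, starting at $W^{(t)}$. FOMAML performs
$$W^{(t+1)}=W^{(t)}-\frac\eta N\sum_{i\in\mathcal I^{\rm out}}\nabla_W\ell(y_if(W,x_i))\Big|_{W=W^{(t,J)}_{k(i)}},\qquad 0\le t<T.$$
The training loss $\widehat{\mathcal L}(W^{(t)})$ is the average of these $N$ losses. As in Zuo et al., the test loss $\mathcal L_{\rm test}(W)=\mathbb E\,\ell(yf(W,x))$ evaluates the prior itself on a fresh task.

## 4 Main Results

**Condition 4.1.** We have $\gamma\ge0$ and $J\ge1$. The numbers $K,n,m,J,(1+\gamma)^J$ are at most $\mathrm{polylog}(d)$, and $m\ge(\log d)^{\Omega(1)}$. The entries of $W^{(0)}$ are independent $\mathcal N(0,1/d)$. Finally, $0<\eta\le1/\rho$ and $T\le\mathrm{poly}(d)$.

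This includes every inner loop with $J=O(1)$ and $\gamma\le\mathrm{polylog}(d)$. Define
$$L=\big(KnmJ(1+\gamma)^J\log d\big)^3,\qquad p=\big(1-2^{-n_1-1}\big)^m.$$
Then $L\le\mathrm{polylog}(d)$. Our first two theorems concern the range
$$L^{12}\le\rho\le d/L^{12}.\tag{4.1}$$

**Theorem 4.2.** *Assume Condition 4.1 and (4.1). Use either the train-train method, or the train-validation method with $Kn_2p\to0$. With probability $1-o(1)$:*

1. *the data are fitted: if $\eta T\ge2Kn$, then $\min_{t<T}\widehat{\mathcal L}(W^{(t)})\le2/(\eta T)$;*
2. *the test loss is trivial: $\min_{t\le T}\mathcal L_{\rm test}(W^{(t)})\ge\log2-o(1)$.*

If $n_1=O(1)$, then $p=e^{-\Omega(m)}$ and the theorem applies. Taking $\gamma=0$ in the train-train method covers gradient descent on the pooled data. We next specify inner loops that succeed when there are more shots.

**Condition 4.3.** We have $m\gamma J=o(\log d)$, and one of the following holds.

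- The activation is ReLU and $\varepsilon:=1/(\gamma\sqrt\rho)\le d^{-\Omega(1)}$. In this case we set $q=1$.
- The activation is Huberized ReLU and, for a fixed integer $1\le q\le J$, we have $\varepsilon:=d^{1/(2q)}/(\gamma\rho)\le d^{-\Omega(1)}$. If $q\ge2$, we also require $(\gamma\rho)^{q-1}\sqrt{\rho/d}\le d^{-\Omega(1)}$.

**Theorem 4.4.** *Assume Conditions 4.1 and 4.3, (4.1), and $T\ge1/(\eta\varepsilon)$. Use the train-validation method with $K2^{-\chi n_1}p\to\infty$, where $\chi=\min\{q,2\}$. With probability $1-o(1)$:*

1. *the test loss is polynomially small: $\mathcal L_{\rm test}(W^{(T)})\le\varepsilon^{1-o(1)}$;*
2. *if the activation is ReLU or $q=J$, the exponent is exact: $\min_{t\le T}\mathcal L_{\rm test}(W^{(t)})\ge\varepsilon^{1+o(1)}$.*

For $n_1=\lceil\log_2m\rceil$ we have $p\ge1/2$, so $K/m^\chi\to\infty$ suffices. The choice $\gamma=J=1$ gives contribution 2.

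Huberized ReLU is covered at $\rho=d^\alpha$ for every $\alpha\in(0,1)\setminus\{1/2\}$. To see this, choose $J=q$ with $1/(2q)<\alpha<1/q$, and take $\gamma\rho=d^\beta$ with $\beta$ slightly above $1/(2q)$.

The upper end of (4.1) can be improved by at most a polylogarithmic factor.

**Theorem 4.5.** *Assume Condition 4.1 and $\rho\ge dL^4$. For either method, with probability $1-o(1)$, every $W^{(t)}$ with $t\le T$ misclassifies a fresh example with probability at least $1/4-o(1)$.*

For the width, task count and inner loop in Condition D.1 of Zuo et al., Theorems 4.2 and 4.4 nearly meet.

**Corollary 4.6.** *Let $m=\lceil\log^{0.2}d\rceil$, $K=\lceil\log^{0.5}d\rceil$, $\gamma=\log^{0.4}d$, $J=5$ and $n_2=O(1)$. Let $d^{1/2+c}\le\rho\le d^{1-c}$ for a constant $c>0$. Take $\eta=1/\rho$ and $T=d^2$, and initialize as in Condition 4.1. Put $n_*=\log_2(m/(2\log K))$. With probability $1-o(1)$, the train-validation method satisfies*
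$$\mathcal L_{\rm test}(W^{(T)})\ \begin{cases}\ge\log2-o(1)&\text{if }n_1\le n_*-0.1,\\ \le(\sqrt d/\rho)^{1-o(1)}&\text{if }n_*+0.8\le n_1\le2\log_2m.\end{cases}$$

*Proof.* We have $m2^{-n_1-1}=2^{n_*-n_1}\log K$ and $m=K^{0.4+o(1)}$. In the first case $p\le K^{-1.07}$, so Theorem 4.2 applies.

In the second case $n_1\to\infty$, so $p\ge K^{-0.58}$. If $2^{n_1}\le m$, then $K2^{-n_1}p\ge K^{0.02-o(1)}$. Otherwise $p\ge1/2$ and $K2^{-n_1}\ge K^{0.2-o(1)}$. Theorem 4.4 therefore applies with $q=1$, and $\varepsilon\le\sqrt d/\rho$ for either activation. $\square$

**Comparison with Zuo et al. (2023).** Theorem 4.2 shows that, for $\eta\le1/\rho$, their polylogarithmic noise assumption is necessary in their regime $n=\Theta(1)$. Even the exponent of the logarithm cannot be arbitrary. Corollary 4.6 shows that $O(\log\log d)$ shots remove this restriction with the same network and inner loop. Their proof amplifies the feature in the quadratic part of the activation. Our positive result uses interference between noise patches, which is why it also holds for ReLU.

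## 5 Overview of Proof Techniques

Let $w^{(t,\tau)}_{j,r,k}$ be the filters of $W_k^{(t,\tau)}$. Define
$$u^{(t,\tau)}_{j,r,i}=\langle w^{(t,\tau)}_{j,r,k(i)},\xi_i\rangle,\qquad v^{(t,\tau)}_{j,r,k}=\langle w^{(t,\tau)}_{j,r,k},j\nu_k\rangle,\qquad\lambda_i^{(t,\tau)}=-\ell'\big(y_if(W^{(t,\tau)}_{k(i)},x_i)\big).$$
We measure feature learning by the nondecreasing quantities
$$A^{(t)}_{j,r}=\frac\eta N\sum_{t'<t}\sum_{i\in\mathcal I^{\rm out}}\lambda_i^{(t',J)}\sigma'\big(jy_iv^{(t',J)}_{j,r,k(i)}\big),\qquad S_j^{(t)}=\sum_r\sigma(A^{(t)}_{j,r}).\tag{5.1}$$
Put $\theta=(1-\zeta^2)^2=1-o(1)$. Under Condition 4.3, put $\Lambda=\log(1/\varepsilon)=\Theta(\log d)$.

The outcome of training is governed by a sign pattern at initialization.

**Definition 5.1.** Let $i$ be a validation example with label $j$ in task $k$. It is *covered* if, for every $r$ with $u^{(0,0)}_{j,r,i}>0$, some $s\in\mathcal I_k^{\rm in}$ has $u^{(0,0)}_{j,r,s}>0$. It is *shielded* if it is covered and
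$$y_iy_s\langle\xi_i,\xi_s\rangle<0\qquad\text{for all }s\in\mathcal I_k^{\rm in}.$$
When $q\ge2$, shielding also requires that the covering examples can be chosen with label $j$.

An uncovered example has a filter that responds to its noise and ignores all support noise. That filter is free to memorize it. For a shielded example, adaptation pushes every initially responsive filter of its class away from its noise. The example must then be fitted through the feature.

Before adaptation, all $m$ filters of a class miss a given noise patch with probability $2^{-m}$. Adaptation correlates the filters: with $\lceil\log_2m\rceil$ shots and $q=1$, shielding has probability of order $1/m$.

The next four lemmas assume Condition 4.1 and (4.1). They hold deterministically on the event $\mathcal E$ of Lemma B.1, which has probability $1-o(1)$.

**Lemma 5.2.** *For all $t\le T$,*
$$\frac12\sum_{j=\pm1}\ell\big(\theta^{-1}S_j^{(t)}+1/L\big)\le\mathcal L_{\rm test}(W^{(t)})\le3\exp\big(-\theta\min_jS_j^{(t)}\big).$$

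**Lemma 5.3.** *Use the train-train method, or the train-validation method with no covered example. Then $\eta\sum_{t<T}\lambda_i^{(t,J)}\le L^{-8}$ for every $i\in\mathcal I^{\rm out}$.*

**Lemma 5.4.** *In the setting of Theorem 4.4, fix $\kappa\in(0,1/3)$. If some example with label $j$ is shielded, then $S_j^{(T)}\ge(1-2\kappa)\Lambda$.*

**Lemma 5.5.** *In the setting of Theorem 4.4(2), for every fixed $\kappa\in(0,1/3)$, we have $\min_jS_j^{(T)}\le(1+2\kappa)\Lambda+1$.*

Lemma B.1 also lets us treat the signs of all $u^{(0,0)}_{j,r,i}$ and all $\langle\xi_i,\xi_s\rangle$, $i<s$, as independent fair coins that are independent of the labels. This changes the probability of any event by $o(1)$.

*Proof of Theorem 4.2.* In the coin model, a filter is positive on a given validation example and negative on all its support examples with probability $2^{-n_1-1}$. The example is therefore covered with probability $p$. If $Kn_2p\to0$, then with probability $1-o(1)$ no example is covered.

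Lemma 5.3 and (5.1) give $S_j^{(t)}\le mL^{-8}$, so Lemma 5.2 proves part 2. Lemma 5.3 also gives a time $t<T$ with $\sum_{i\in\mathcal I^{\rm out}}\lambda_i^{(t,J)}\le N/(\eta T)\le1/2$. Each loss equals $-\log(1-\lambda_i^{(t,J)})\le2\lambda_i^{(t,J)}$, which proves part 1. $\square$

*Proof of Theorem 4.4.* Fix $j$. In the coin model with $q=1$, the first validation example of a task has label $j$ and is shielded with probability $2^{-n_1-1}p$. For $q\ge2$, it suffices that all support labels also equal $j$, which costs another factor $2^{-n_1}$.

Different tasks involve disjoint coins. Hence both labels have a shielded example with probability at least
$$1-2\exp(-K2^{-\chi n_1-1}p)-o(1)=1-o(1).$$
Lemmas 5.2 and 5.4 then give $\mathcal L_{\rm test}(W^{(T)})\le\varepsilon^{1-3\kappa}$. Under the hypothesis of part 2, Lemmas 5.2 and 5.5 give $\mathcal L_{\rm test}(W^{(t)})\ge\varepsilon^{1+3\kappa}$ for all $t\le T$. The event does not depend on $\kappa$, which can be arbitrarily small. $\square$

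## 6 Conclusion and Future Work

Under Condition 4.1, the split tolerates only polylogarithmic noise energy with a constant number of shots, apart from a polylogarithmic window around $\rho=d$ that our lower bounds do not cover. With about $\log_2m$ shots and the assumptions of Theorem 4.4, it tolerates noise energy $d/\mathrm{polylog}(d)$.

We have not optimized the powers of $L$, and our positive result for Huberized ReLU omits $\rho=d^{1/2+o(1)}$. The results are asymptotic, and we do not claim that shielding explains performance on real data. Larger outer steps, other initialization scales and second-order MAML are not treated here.

## A Preliminary Calculations

Set
$$b=\sqrt{\rho/d},\qquad\delta=L/\sqrt d,\qquad B=L^2(1+\rho/\sqrt d).$$
Note that $\delta\sqrt\rho=Lb$. Under (4.1), $b\le L^{-6}$ and $\delta\le bL^{-5}$. Any product of $K,n,m,J,\gamma,\log d$ with each factor appearing at most twice is $o(L)$. Also $Te^{-L/2}\le L^{-9}$.

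Both activations are nonnegative, nondecreasing and 1-Lipschitz. Their derivatives are nondecreasing and vanish on $(-\infty,0]$. For $z>0$ and $0<a\le1$,
$$z-\tfrac14\le\sigma(z)\le z,\qquad\sigma'(z)\ge\min\{1,2z\},\qquad\sigma'(az)\ge a\sigma'(z),\qquad\sigma(az)\ge a^2\sigma(z).$$

**Noise coefficients.** Starting from $c^{(0)}=e^{(t,0)}=0$, define
$$c^{(t+1)}_{j,r,i}=c^{(t)}_{j,r,i}+\frac{\eta\|\xi_i\|^2}N\lambda_i^{(t,J)}\sigma'(u^{(t,J)}_{j,r,i}),\qquad i\in\mathcal I^{\rm out},\tag{A.1}$$
$$e^{(t,\tau+1)}_{j,r,s}=e^{(t,\tau)}_{j,r,s}+\frac{\gamma\|\xi_s\|^2}{|\mathcal I_k^{\rm in}|}\lambda_s^{(t,\tau)}\sigma'(u^{(t,\tau)}_{j,r,s}),\qquad s\in\mathcal I_k^{\rm in}.\tag{A.2}$$
Coefficients with other indices are zero. Differentiating the loss gives
$$w^{(t)}_{j,r}=w^{(0)}_{j,r}+j\sum_ka^{(t)}_{j,r,k}\nu_k+\sum_ijy_ic^{(t)}_{j,r,i}\frac{\xi_i}{\|\xi_i\|^2},\tag{A.3}$$
where $a^{(t)}_{j,r,k}\ge0$ is the part of $A^{(t)}_{j,r}$ contributed by task $k$.

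Let $\varphi_{s,i}=\langle\xi_s,\xi_i\rangle/\|\xi_s\|^2$. Since noise and features are orthogonal,
$$u^{(t,\tau)}_{j,r,i}=\bar u^{(t)}_{j,r,i}+jy_i\big(c^{(t)}_{j,r,i}+e^{(t,\tau)}_{j,r,i}\big)+Y^{(t,\tau)}_{j,r,i},\tag{A.4}$$
where
$$\bar u^{(t)}_{j,r,i}=u^{(0,0)}_{j,r,i}+\sum_{s\ne i}jy_sc^{(t)}_{j,r,s}\varphi_{s,i},\qquad Y^{(t,\tau)}_{j,r,i}=\sum_{s\in\mathcal I^{\rm in}_{k(i)}\setminus\{i\}}jy_se^{(t,\tau)}_{j,r,s}\varphi_{s,i}.$$

**Feature coefficients.** The inner update is
$$v^{(t,\tau+1)}_{j,r,k}-v^{(t,\tau)}_{j,r,k}=\frac{\gamma\|\nu_k\|^2}{|\mathcal I_k^{\rm in}|}\sum_{s\in\mathcal I_k^{\rm in}}\lambda_s^{(t,\tau)}\sigma'(jy_sv^{(t,\tau)}_{j,r,k})\in[0,2\gamma].\tag{A.5}$$

**Margins.** For an example $i$ with label $j$ in task $k$, the margin $y_if$ equals
$$\underbrace{\sum_r[\sigma(v_{j,r,k})-\sigma(-v_{-j,r,k})]}_{\text{feature part}}+\underbrace{\sum_r[\sigma(u_{j,r,i})-\sigma(u_{-j,r,i})]}_{\text{noise part}},$$
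and $\lambda_i=1/(1+e^{y_if})$.

## B Preliminary Lemmas

**Lemma B.1.** *Under Condition 4.1, the coin approximation in Section 5 has total variation error $o(1)$. Moreover, the event $\mathcal E$ that all of the following hold has probability $1-o(1)$.*

- **(E1)** *$\rho/2\le\|\xi_i\|^2\le2\rho$, and $\delta/L^2\le|\varphi_{s,i}|\le\delta$ for $s\ne i$.*
- **(E2)** *$b/L\le|u^{(0,0)}_{j,r,i}|\le Lb$. For each $i$, some $r$ has $u^{(0,0)}_{y_i,r,i}>0$.*
- **(E3)** *$|\langle w^{(0)}_{j,r},\mu\rangle|\le\delta$ for $\mu\in\mathcal V$. For each $j,k$, some $r$ has $v^{(0,0)}_{j,r,k}\ge d^{-1/2}$.*
- **(E4)** *$\|w^{(0)}_{j,r}\|\le2$. The projection of $\sum_{j,r}jw^{(0)}_{j,r}$ onto $\mathrm{range}(Q)\cap\{\xi_i\}_i^\perp$ has norm at least $1$.*

*Proof.* The vectors $\sqrt d\,Qw^{(0)}_{j,r}$ and $\xi_i/\sigma_\xi$ are $2m+Kn$ independent standard Gaussians in dimension $D\ge d/2-1$. They are independent of the labels. By Lemma F.1, up to total variation error $o(1)$,
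$$u^{(0,0)}_{j,r,i}=b\,g_{j,r,i},\qquad\langle\xi_i,\xi_s\rangle=\rho\,g_{i,s}/\sqrt D\quad(i<s),$$
with independent standard normal variables $g$. This proves the coin approximation.

There are $o(L)$ such variables, so with probability $1-o(1)$ all satisfy $2/L\le|g|\le L/4$. Chi-square concentration and $Kn2^{-m}\to0$ then give (E1) and (E2).

Gaussian tails and a union bound give the first part of (E3), since $L\ge\log^3d$. The second part fails with probability at most $2K(0.85)^m=o(1)$. Finally, (E4) follows from chi-square concentration, because the squared norm of the projection is distributed as $(2m/d)\chi^2_{D-Kn}$. $\square$

From now on we assume Condition 4.1, the event $\mathcal E$, and $\rho\ge L^{12}$. We record two consequences.

First, by (A.2) and (E1), one inner step changes each $Y$ by at most $2\gamma\rho\delta$.

Second, $|\langle\mu,\mu'\rangle-1|\le\zeta^2$ for $\mu,\mu'\in\mathcal V$, so (A.3) gives
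$$|\langle w^{(t)}_{j,r},j\mu\rangle-A^{(t)}_{j,r}|\le\zeta^2A^{(t)}_{j,r}+\delta.\tag{B.1}$$
Together with (A.5), this shows that at step $(t,\tau)$ an example with label $j$ satisfies
$$\theta S_j^{(t)}-2m\delta\le\text{feature part}\le\theta^{-1}S_j^{(t)}+m\delta+2m\gamma\tau.\tag{B.2}$$
For $\tau=0$, this also holds for a fresh task.

**Lemma B.2.** *For all $t\le T$, every $c^{(t)}_{j,r,i}$ is at most $B$.*

*Proof.* Suppose the bound holds through time $t$. Through that time, $|\bar u|+|Y|\le R$, where
$$R=Lb+NB\delta+2J\gamma\rho\delta.$$
Since $b\le\rho/\sqrt d$, we have $mR=o(B)$. Each outer step increases a coefficient by at most $2\eta\rho\le2$.

If $j=-y_i$, then (A.4) gives $u\le R-c$. The coefficient stops growing once it reaches $R$, so it is at most $R+2\le B$.

If $j=y_i$ and $c\ge B/2$, the adapted margin is at least
$$B/2-(m+1)R-1/4-2m\delta\ge B/4.$$
All such steps together add at most $2Te^{-B/4}\le1$. Hence $c^{(t+1)}\le B/2+3\le B$. $\square$

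The next lemma bounds the total gradient that an example supplies while its noise activates the network.

**Lemma B.3.** *Fix $i\in\mathcal I^{\rm out}$ and $r_i\in[m]$. Call a step $t<T$ active for $i$ if either*

- *(a) $u^{(t,J)}_{j,r,i}\ge1/(2m)$ for some $j,r$; or*
- *(b) $u^{(t,J)}_{y_i,r_i,i}\ge c^{(t)}_{y_i,r_i,i}+b/(4L)$.*

*Then $\eta\sum_{t\text{ active}}\lambda_i^{(t,J)}\le L^{-8}$.*

*Proof.* A step of type (a) increases $\sum_{j,r}c_{j,r,i}$ by at least $\eta\rho\lambda_i^{(t,J)}/(2Nm)$. This sum is at most $2mB$. Steps of type (a) therefore contribute at most $4Nm^2B/\rho$.

For type (b), put $x_t=c^{(t)}_{y_i,r_i,i}+b/(4L)$. Let $\omega_t=\eta\rho\lambda_i^{(t,J)}/(2N)$ at these steps and $\omega_t=0$ otherwise. By (A.1), $x_{t+1}\ge x_t+\omega_t\min\{1,x_t\}$. Lemma F.2 and $1/b\le\sqrt d$ give
$$\sum_t\omega_t\le2B+2\log(1+4LB\sqrt d)\le4B.$$
These steps contribute at most $8NB/\rho$. The total is at most $LB/\rho=L^3(\rho^{-1}+d^{-1/2})\le L^{-8}$. $\square$

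**Lemma B.4.** *For all $t\le T$, we have $S_j^{(t)}\le\theta^{-1}\log(1+m\eta t)+3$.*

*Proof.* Put $R=\theta^{-1}\log(1+m\eta t)$, and suppose $S_j$ reaches $R$ by time $t$. When it first does so, it is at most $R+m\eta$. Divide the subsequent terms of $A^{(t)}_{j,r}$ in (5.1) into three groups.

- A term with $y_i=-j$ is nonzero only if the adapted $v_{j,r,k(i)}$ is negative. By (A.5) and (B.1), this requires $A_{j,r}\le2\delta$. These terms total at most $2\delta+\eta$.
- Terms with $y_i=j$ at steps of type (a) for $i$ total at most $L^{-8}$.
- For every remaining term, the noise part is at least $-1/2$, so the margin is at least $\theta R-1$. These terms total at most $\eta t\,e^{1-\theta R}\le e/m$.

Summing over $r$ and using that $\sigma$ is 1-Lipschitz gives $S_j^{(t)}\le R+e+o(1)$. $\square$

**Lemma B.5.** *Under (4.1), for all $t\le T$, the number $\bar u^{(t)}_{j,r,i}$ has the sign of $u^{(0,0)}_{j,r,i}$, and $b/(2L)\le|\bar u^{(t)}_{j,r,i}|\le2Lb$.*

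*Proof.* The two numbers differ by at most $NB\delta\le L^4b(\rho^{-1/2}+b)\le2b/L^2$. Now use (E2). $\square$

*Proof of Lemma 5.2.* By (A.3), (E4) and Lemma B.2,
$$\|Qw^{(t)}_{j,r}\|\le2+NB\sqrt{2/\rho}\le2+L^3(\rho^{-1/2}+b)\le3.$$
Since $\sigma_\xi\le2b$, a fresh noise patch gives a centered Gaussian $\langle w^{(t)}_{j,r},\xi\rangle$ with standard deviation at most $6b$. The noise part of the test margin is $yZ(\xi)$, where
$$Z(\xi)=\sum_{j,r}j\sigma(\langle w^{(t)}_{j,r},\xi\rangle).$$
Thus $\mathbb E|Z|\le12mb\le1/(2L)$. Hölder's inequality gives $\mathbb Ee^{|Z|}\le2e^{72m^2b^2}=2+o(1)$.

The upper bound follows from (B.2) and $\ell(z)\le e^{-z}$. The lower bound follows from (B.2) and Jensen's inequality, applied conditionally on the label. $\square$

## C Train-Train Method

*Proof of Lemma 5.3 for the train-train method.* Using (E2), choose $r_i$ with $u^{(0,0)}_{y_i,r_i,i}>0$. Lemma B.5 gives
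$$u^{(t,0)}_{y_i,r_i,i}\ge c^{(t)}_{y_i,r_i,i}+b/(2L).\tag{C.1}$$
Let $H=\gamma\rho\sigma'(b)$. Since $\delta\le L^{-5}\sigma'(b)$, each inner step changes $Y$ by at most $2HL^{-5}$. Any run of inner steps within one outer step changes it by at most $HL^{-4}$.

If the margin of $i$ at $(t,\tau)$ is at most $2$, then $\lambda_i^{(t,\tau)}\ge1/10$. If also $u^{(t,\tau)}_{y_i,r_i,i}\ge b/(2L)$, then (A.2) gives
$$e^{(t,\tau+1)}_{y_i,r_i,i}-e^{(t,\tau)}_{y_i,r_i,i}\ge\frac H{40nL}\ge HL^{-2}.\tag{C.2}$$

**Case 1: $H\ge L^3$.** We show by induction on $t$ that $\lambda_i^{(t,J)}\le e^{-L/2}$ for all $i$, which suffices.

If this holds before time $t$, then all $A^{(t)}$ and $c^{(t)}$ are at most $2Te^{-L/2}\le L^{-8}$. All margins at $(t,0)$ are then at most $2$, so (C.2) applies at $\tau=0$. By (A.4),
$$u^{(t,J)}_{y_i,r_i,i}\ge HL^{-2}-HL^{-4},\qquad u^{(t,J)}_{-y_i,r,i}\le2Lb+HL^{-4}\quad\text{for all }r.$$
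The adapted margin is at least $HL^{-2}-(m+1)HL^{-4}-1\ge L/2$, as required.

**Case 2: $H<L^3$.** We show by induction that every step is active for every $i$. Lemma B.3 then finishes the proof.

If this holds before time $t$, then $A^{(t)}_{j,r}\le L^{-8}$, so $|v^{(t,0)}_{j,r,k}|\le2L^{-8}$. For Huberized ReLU, (A.5) multiplies $|v|$ by at most $1+3\gamma$ per step, and $(1+3\gamma)^J\le L$. For ReLU, $\gamma=H/\rho\le L^{-9}$. In both cases $|v^{(t,\tau)}|\le2L^{-7}$, so the feature part is at most $1$ throughout adaptation.

If $u^{(t,\tau)}_{y_i,r,i}\ge1/m$ for some $r$ and $\tau\le J$, then $u^{(t,J)}_{y_i,r,i}\ge1/m-HL^{-4}\ge1/(2m)$. The step has type (a).

Otherwise the margin of $i$ stays at most $2$. By (C.1), (C.2) and induction on $\tau$, the increase of $e_{y_i,r_i,i}$ is at least the change in $Y$ at every inner step. Hence $u^{(t,J)}_{y_i,r_i,i}\ge u^{(t,0)}_{y_i,r_i,i}$, and the step has type (b). $\square$

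## D Train-Validation Method

In this section (4.1) holds. Support examples have $c=0$, and validation examples have $e=0$.

*Proof of Lemma 5.3 for the train-validation method.* Since $i$ is not covered, some $r_i$ has $u^{(0,0)}_{y_i,r_i,i}>0$ and $u^{(0,0)}_{y_i,r_i,s}<0$ for all $s\in\mathcal I^{\rm in}_{k(i)}$. By Lemma B.5, $u^{(t,0)}_{y_i,r_i,s}<0$ for all these $s$ and all $t$.

Induction on $\tau$ in (A.2) and (A.4) shows that all $e^{(t,\tau)}_{y_i,r_i,s}$ in this task vanish. Therefore
$$u^{(t,J)}_{y_i,r_i,i}=\bar u^{(t)}_{y_i,r_i,i}+c^{(t)}_{y_i,r_i,i}\ge c^{(t)}_{y_i,r_i,i}+b/(2L).$$
Every step has type (b), and Lemma B.3 applies. $\square$

For the positive result we need to control the growth of support noise during adaptation.

**Lemma D.1.** *Use Huberized ReLU and fix $t,k,j,r$. Suppose $\lambda_s^{(t,\tau')}\le\bar\lambda$ for all $s\in\mathcal I_k^{\rm in}$ and $\tau'<\tau$. Then*
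$$\max_{s\in\mathcal I_k^{\rm in}}|u^{(t,\tau)}_{j,r,s}|\le U_\tau:=2Lb+\sum_{s\in\mathcal I_k^{\rm in}}e^{(t,\tau)}_{j,r,s}\le2Lb(1+4\gamma\rho\bar\lambda)^\tau.$$

*Proof.* The first inequality follows from (A.4), Lemma B.5 and $\delta\le1$. Since $\sigma'(z)\le2|z|$, equation (A.2) then gives $U_{\tau'+1}\le(1+4\gamma\rho\bar\lambda)U_{\tau'}$. $\square$

### D.1 Phase I: Shielded Examples Drive Feature Learning

*Proof of Lemma 5.4.* Let $i$ be shielded, with label $j$ and task $k$. Put $t_1=\lceil\varepsilon^{\kappa-1}/\eta\rceil\le T$.

**Step 1: support gradients remain large.** Fix $t\le t_1$. Lemma B.4 bounds both $S_1^{(t)}$ and $S_{-1}^{(t)}$ by $(1-\kappa+o(1))\Lambda$.

For $\tau\le q-1$, all support noise inner products have absolute value at most $1/m$. For $q=1$, this follows from Lemma B.5. For $q\ge2$, Lemma D.1 with $\bar\lambda=1$ and Condition 4.3 give $U_\tau\le1/m$.

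By (B.2) and $m\gamma J=o(\Lambda)$, the support margins at these steps are at most $(1-\kappa+o(1))\Lambda$. Thus
$$\lambda_s^{(t,\tau)}\ge\varepsilon^{1-\kappa/2}\qquad(s\in\mathcal I_k^{\rm in},\ \tau\le q-1).\tag{D.1}$$

**Step 2: covering examples produce large coefficients.** Suppose $u^{(0,0)}_{j,r,i}>0$, and let $s$ cover this filter as in Definition 5.1. We claim that
$$e^{(t,J)}_{j,r,s}\ge3L^2\sqrt\rho.\tag{D.2}$$
We omit the subscripts $j,r,s$. Lemma B.5 gives $u^{(t,0)}\ge b/(2L)$. For ReLU, (A.2) and (D.1) yield
$$e^{(t,1)}\ge\frac{\gamma\rho\,\varepsilon^{1-\kappa/2}}{2n_1}=\frac{\sqrt\rho\,\varepsilon^{-\kappa/2}}{2n_1}.$$

For Huberized ReLU, put
$$\Gamma=\gamma\rho\,\varepsilon^{1-\kappa/2}/n_1=d^{1/(2q)}\varepsilon^{-\kappa/2}/n_1.$$
For $\tau\le q-1$ we have $|u^{(t,\tau)}|\le1/2$, so $e^{(t,\tau+1)}\ge\Gamma u^{(t,\tau)}$. In particular, $e^{(t,1)}\ge\Gamma b/(2L)$.

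If $1\le\tau\le q-1$, then $y_s=j$ and $|Y^{(t,\tau)}|\le\delta U_\tau\le b/(2L)$. Hence (A.4) gives $u^{(t,\tau)}\ge e^{(t,\tau)}$. Iterating,
$$e^{(t,q)}\ge\frac{\Gamma^qb}{2L}=\frac{\sqrt\rho\,\varepsilon^{-q\kappa/2}}{2Ln_1^q}.$$
For either activation, (D.2) follows because $\varepsilon^{-\kappa/2}$ exceeds every polylogarithm and $e$ is nondecreasing in $\tau$.

**Step 3: the shielded noise is switched off.** We prove by induction on $t\le t_1$ that, for all $r$,
$$c^{(t)}_{j,r,i}=0\qquad\text{and}\qquad u^{(t,J)}_{j,r,i}<0.\tag{D.3}$$
Suppose the first statement holds at time $t$. Then $u^{(t,J)}_{j,r,i}=\bar u^{(t)}_{j,r,i}+Y^{(t,J)}_{j,r,i}$, and shielding makes every summand of $Y$ nonpositive.

If $u^{(0,0)}_{j,r,i}<0$, the second statement follows from Lemma B.5. Otherwise (D.2) and (E1) give
$$u^{(t,J)}_{j,r,i}\le2Lb-3L^2\sqrt\rho\cdot\delta/L^2=-Lb.$$
By (A.1), the first statement then holds at time $t+1$.

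**Step 4: the feature must grow.** Suppose $S_j^{(t_1)}<(1-2\kappa)\Lambda$. By (D.3), the adapted noise part for $i$ is nonpositive. Hence (B.2) gives $\lambda_i^{(t,J)}\ge\varepsilon^{1-3\kappa/2}$ for all $t<t_1$.

Using (E3), choose $r$ so that $x_t=v^{(t,0)}_{j,r,k}$ has $x_0\ge d^{-1/2}$. Every example contributes nonnegatively to $x_{t+1}-x_t$, since the task vectors have positive inner products. Keeping only example $i$ and using (A.5), we get
$$x_{t+1}\ge x_t+\omega_t\min\{1,x_t\},\qquad\omega_t=\eta\lambda_i^{(t,J)}/N.$$
By (B.1) and $A_{j,r}\le S_j+1/4$, we have $x_{t_1}=O(\log d)$. Lemma F.2 therefore gives $\sum_{t<t_1}\omega_t=O(\log d)$. On the other hand,
$$\sum_{t<t_1}\omega_t\ge\frac{\eta t_1\varepsilon^{1-3\kappa/2}}N\ge\frac{\varepsilon^{-\kappa/2}}N=d^{\Omega(1)}.$$
This contradiction shows that $S_j^{(T)}\ge S_j^{(t_1)}\ge(1-2\kappa)\Lambda$. $\square$

### D.2 Phase II: Shielding Ends

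Once the prior classifies the support examples confidently, adaptation is too weak to switch filters off.

*Proof of Lemma 5.5.* Let $t_2$ be the first time at which $\min_jS_j^{(t)}\ge(1+2\kappa)\Lambda$. If there is no such time up to $T$, we are done. Otherwise $\min_jS_j^{(t_2)}\le(1+2\kappa)\Lambda+m\eta$.

Fix $t\ge t_2$. We show by induction on $\tau$ that, for all filters and all examples,
$$|Y^{(t,\tau)}_{j,r,i}|\le b/(4L).\tag{D.4}$$
This holds at $\tau=0$. Suppose it holds through step $\tau<J$. At these steps every support example has $u_{-y_s,r,s}\le3Lb$. Its margin is therefore at least $\theta(1+2\kappa)\Lambda-1$, so $\lambda_s\le\bar\lambda:=\varepsilon^{1+\kappa}$.

For ReLU, (A.2) gives, in each task,
$$\sum_se^{(t,\tau+1)}_{j,r,s}\le2J\gamma\rho\bar\lambda=2J\sqrt\rho\,\varepsilon^\kappa.$$
For Huberized ReLU with $q=J$, Lemma D.1 gives
$$\sum_se^{(t,\tau+1)}_{j,r,s}\le2Lb\big(1+4d^{1/(2q)}\varepsilon^\kappa\big)^q=2L\sqrt\rho\,\big(d^{-1/(2q)}+4\varepsilon^\kappa\big)^q.$$
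Both bounds are at most $\sqrt\rho\,d^{-\Omega(1)}$. Multiplying by $\delta$ proves (D.4) at $\tau+1$.

For each validation example, choose $r_i$ as in (E2). By (D.4) and Lemma B.5, every step $t\ge t_2$ has type (b). Lemma B.3 shows that each $S_j$ grows by at most $mL^{-8}$ after time $t_2$. Since $m\eta+mL^{-8}\le1$, the lemma follows. $\square$

## E Noise Energy Above the Dimension

*Proof of Theorem 4.5.* Fix $t\le T$. By Lemma B.4 and (B.2), the feature part of every test margin is $O(\log d)$, and hence at most $L$.

Let $\bar w=\sum_{j,r}jw^{(t)}_{j,r}$, and define $Z$ as in the proof of Lemma 5.2. Training does not change the component described in (E4), so $\|Q\bar w\|\ge1$. Thus $\langle\bar w,\xi\rangle$ is a centered Gaussian with standard deviation at least $\sigma_\xi\ge b\ge L^2$. Its absolute value exceeds $3L$ with probability at least $1-3/L$.

Since $|\sigma(z)-\sigma(-z)-z|\le1/4$,
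$$|Z(\xi)-Z(-\xi)-\langle\bar w,\xi\rangle|\le m/2.$$
With probability at least $1-3/L$, one of $|Z(\xi)|$ and $|Z(-\xi)|$ therefore exceeds $L$. By symmetry, $\mathbb P(|Z(\xi)|>L)\ge1/2-o(1)$.

The label is uniform and independent of $\xi$, so $\mathbb P(yZ(\xi)<-L)\ge1/4-o(1)$. On this event the example is misclassified. $\square$

## F Auxiliary Lemmas

**Lemma F.1** (Bubeck et al., 2016, Theorem 4 of the arXiv version). *Let $X\in\mathbb R^{h\times D}$ have independent standard normal entries. Let $G$ be a symmetric $h\times h$ matrix with independent entries on and above the diagonal, distributed as $\mathcal N(0,2)$ on the diagonal and $\mathcal N(0,1)$ above it. If $D/h^3\to\infty$, then the total variation distance between $XX^\top$ and $DI+\sqrt D\,G$ tends to zero.*

**Lemma F.2.** *Suppose $x_0>0$, $\omega_t\in[0,1]$, and $x_{t+1}\ge x_t+\omega_t\min\{1,x_t\}$. Then*
$$\sum_{t<t'}\omega_t\le2\big(x_{t'}-x_0+\log(x_{t'}/x_0)\big).$$

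*Proof.* Both $x_t$ and $\log x_t$ are nondecreasing. If $x_t\ge1$, the first increases by at least $\omega_t$. Otherwise the second increases by at least $\log(1+\omega_t)\ge\omega_t/2$. Summing over $t$ proves the claim. $\square$
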